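\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cl}{\overline{\Pi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

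\title{Which Policy Classes Admit Inference on the\\ Value of Policy Improvement?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{value of policy improvement (VPI)} is the gain of the best treatment policy in a class over a baseline. Whitehouse, Brunskill and Syrgkanis recently showed that, for VC classes, it has an asymptotically normal estimator in adaptive experiments, with no uniqueness or margin assumption. We determine exactly which policy classes have this property. Under a mild separability condition, every class falls in one of three regimes. If the class has no infinite Littlestone tree, the VPI has an asymptotically linear estimator at every distribution. If it has such a tree but no infinite Natarajan--Littlestone tree, the VPI has an asymptotically normal estimator at every distribution, yet no estimator is asymptotically linear at every distribution. Otherwise the VPI cannot be estimated at any rate, even when the optimal policy is unique and has a fixed margin. The first two regimes contain classes of infinite VC dimension. The second contains fixed-depth policy trees and linear rules on continuous covariates. For these, any estimator that is asymptotically linear at exact ties, as smoothing methods are designed to be, loses the parametric rate at some fixed distribution with a unique optimal policy.
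\end{abstract}

\section{Introduction}

After an experiment ends, its sponsor often has to decide whether a personalized treatment rule is worth building. Given a class of policies $\Pi$ and a baseline $q$, the relevant number is the value of policy improvement,
\[
\theta^\ast := V^\ast - V(q), \qquad V^\ast := \sup_{\pi\in\Pi}V(\pi), \qquad V(\pi) := \E\Big[\sum_{a}\pi(a\mid X)Y(a)\Big].
\]
Here $X$ denotes covariates and $Y(a)$ the potential outcome under treatment $a$. When several policies tie for the optimum, $\theta^\ast$ is not pathwise differentiable and has no regular estimator \citep{hp}. Many methods therefore assume a unique optimum, or a margin condition that limits near-ties.

\citet{wbs} showed that neither assumption is needed if $\Pi$ is a VC class. At each fixed distribution, the regret of empirical welfare maximization (EWM) is of smaller order than the standard error. Evaluating the learned policy on fresh data then gives an asymptotically normal estimator, even if the data come from a contextual bandit.

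So differentiability is not what decides whether such inference is possible, and it is natural to ask what does. Is the VC condition the true boundary? Are there larger classes whose VPI can be estimated at some slower rate, perhaps without learning a good policy? There is also a question about the form of the estimator. At ties, the estimator of \citet{wbs} evaluates a policy that need not converge. Those authors ask whether smoothing, which breaks ties canonically, extends to restricted classes (their Section 8). They also ask whether one fit on a vanishing fraction of the data can suffice (their Remark 4.4). We answer these questions, in their setting of no margin assumption, for every separable policy class.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{An exact condition for normal inference.} The VPI has an asymptotically normal estimator at every distribution if and only if $\Pi$ has no infinite Natarajan--Littlestone tree. When the condition fails, every estimator converges arbitrarily slowly. There are no intermediate rates.
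\item \textbf{An exact condition for linear inference.} An asymptotically linear estimator exists if and only if $\Pi$ has no infinite Littlestone tree. In that case one fit on a vanishing fraction of the data suffices. For policy trees on continuous covariates, neither such a fit nor any smoothing that yields a linear expansion can be valid at every distribution.
\item \textbf{Two-sided fast rates beyond VC classes.} For every class with no infinite Natarajan--Littlestone tree, we construct a policy $\wh\pi_n$ for which $\E|V(\wh\pi_n)-V^\ast|$ is of smaller order than the standard error.
\end{itemize}

The absolute value in the last item is the main technical point. Outside VC classes EWM can converge arbitrarily slowly, and the known replacement outputs rules that lie outside the class. Such a rule may be \emph{better} than every policy in $\Pi$. That is harmless for learning, but evaluating it would estimate the wrong number.

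\section{Related Work}

Table~\ref{tab:related} lists the closest results.

\begin{table}[ht]
\centering\small
\caption{Guarantees that hold at each fixed distribution.}
\label{tab:related}
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Work & Class & Result\\
\midrule
\citet{lc} & Donsker & Fast regret of EWM\\
\citet{wbs} & VC & Normal estimator of the VPI\\
\citet{hm} & Any binary class & Optimal rates for one-sided excess risk\\
\citet{adg} & All binary rules & No rate for the optimal value\\
\textbf{This paper} & Any separable class & Exact conditions for normal and for linear estimation of the VPI\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Inference on Optimal Values}
Sequential learning and evaluation is due to \citet{lv}, and the fast pointwise regret of EWM to \citet{lc}. \citet{wbs} combined and extended these ideas for adaptive data. \citet{leiner} treat optimal values under adaptive sampling when they are differentiable. \citet{chen} and \citet{was} obtain linear expansions by softmax smoothing under margin-type conditions.

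It is classical that an estimator with an oracle expansion behaves badly along nearby \emph{sequences} of distributions \citep{leeb}. The impossibility results of \citet{hp} also concern such sequences, and they apply even to a class of two policies. Our lower bounds give failure at one fixed distribution, and whether this happens depends on the class.

\paragraph{Universal Learning}
The trees we use were introduced by \citet{bousquet}, and by \citet{kvk} for more than two labels. \citet{hm} showed that binary classes with no infinite tree of the larger kind can be learned with excess risk $o(n^{-1/2})$. Their learner is not confined to the class and their bound is one-sided, so it does not estimate the best-in-class value. \citet{hx} showed that empirical risk minimization can be arbitrarily slow on every class of infinite VC dimension.

We borrow several tools. Ordinal ranks, and their measurability through the Kunen--Martin theorem, come from \citet{bousquet}. Peeling a class into simpler layers appears in \citet{bhv}. Structural risk minimization is from \citet{vapnik}, the leave-one-out argument from \citet{hlw}, and rejection sampling of bandit logs from \citet{dudik}. Our slow-rate bound combines the ideas of \citet{adg} and \citet{bousquet}.

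\section{Background and Notation}

Covariates take values in a Polish space $\calX$, and treatments in a set $\calA$ of size $K<\infty$. The baseline $q$ is a fixed randomized policy, which may belong to $\Pi$. We also allow $q\equiv0$, so that $\theta^\ast=V^\ast$.

\begin{ass}[Data]
\label{ass:data}
The units $(X_t,\{Y_t(a)\}_{a})$ are i.i.d.\ with law $P$. Outcomes lie in $[0,1]$, and $\Var(Y(a)\mid X)\ge\underline\sigma^2$ for some $\underline\sigma>0$ depending on $P$. Given the past $\calF_{t-1}$ and $X_t$, the treatment $A_t$ is drawn from a known, predictable distribution $p_t(\cdot\mid X_t)$, independently of the potential outcomes and of later units. We observe $Z_t=(X_t,A_t,Y_t)$ with $Y_t=Y_t(A_t)$. Finally, $p_t(a\mid x)\ge\epsilon_t$ for known constants $\epsilon_t\in(0,1/K]$ with $N_n:=\sum_{t\le n}\epsilon_t\to\infty$.
\end{ass}

We write $s_n:=N_n^{-1/2}$ for the scale of the standard error. \citet{wbs} take $\epsilon_t=\underline c\,t^{-\alpha}$ with $\alpha<1$, which gives $s_n\asymp n^{(\alpha-1)/2}$. We let $Q$ be the law of $X$, and set
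\[
d(h,h'):=Q(h\ne h')^{1/2},\qquad \wt Y_t(\pi,q):=\frac{\{\pi(A_t\mid X_t)-q(A_t\mid X_t)\}Y_t}{p_t(A_t\mid X_t)}.
\]
Note that $|V(h)-V(h')|\le d(h,h')^2$. Estimators may use auxiliary randomness.

\paragraph{Policy Classes}
The class $\Pi$ is a nonempty set of Borel maps from $\calX$ to $\calA$. A \emph{pattern} $S$ is a finite list of pairs $(x,a)$. For a class $F$, let $F[S]$ be the set of $h\in F$ with $h(x)=a$ for all $(x,a)\in S$. We call $S$ \emph{feasible} if $\Pi[S]\neq\emptyset$.

\begin{ass}[Separability]
\label{ass:sep}
Some countable subclass of $\Pi$ has the same feasible patterns as $\Pi$.
\end{ass}

This condition serves only to ensure measurability, and it holds for all examples below. We let $\cl$ be the closure of $\Pi$ in the product topology on $\calA^{\calX}$. It is compact, and consists of the maps all of whose finite restrictions are feasible.

A \emph{split of size $k$} consists of $k$ distinct points and two distinct treatments for each point. Choosing one treatment per point gives its $2^k$ patterns. The Natarajan dimension $d_N(F)$ is the largest size of a split whose patterns are all realized in $F$. For $K=2$ it is the VC dimension.

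\begin{definition}
An \emph{infinite tree for $\Pi$} has a split at every node and one child for each pattern of that split, and the union of the patterns along every finite path from the root is feasible. It is a \emph{Littlestone tree} if all splits have size one. It is a \emph{Natarajan--Littlestone (NL) tree} if the splits on the $k$th level have size $k$, for $k=1,2,\dots$.
\end{definition}

For $K=2$, NL trees are the VCL trees of \citet{bousquet}. An infinite NL tree yields an infinite Littlestone tree. No point can appear twice along a path.

\paragraph{Two Kinds of Estimator}
The \emph{reference design} fixes a default treatment $a_0$ and sets $p_t(a\mid x)=\epsilon_t$ for all $a\ne a_0$. When $\epsilon_t=1/K$, it is an ordinary randomized trial.

\begin{definition}
\label{def:est}
An estimator $\wh\theta_n$ is \emph{normal at $P$} if it comes with a standard error $\wh s_n=O_\P(s_n)$ such that $(\wh\theta_n-\theta^\ast)/\wh s_n\Rightarrow\mathcal N(0,1)$, for every logging policy satisfying Assumption~\ref{ass:data}. It is \emph{linear at $P$} if, under the reference design,
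\begin{equation}
\label{eq:linear}
\frac{\wh\theta_n-\theta^\ast}{s_n}=\sum_{t=b_n+1}^n\psi_{n,t}(Z_t)+o_\P(1)
\end{equation}
for some burn-in $b_n\ge0$ with $N_{b_n}=o(N_n)$. The functions $\psi_{n,t}$ may depend on $P$, on auxiliary randomness and on the first $b_n$ rounds. Given these, the summands must have mean zero and total variance at most a constant $B_P$.
\end{definition}

In a randomized trial, \eqref{eq:linear} includes the usual expansion $\wh\theta_n-\theta^\ast=n^{-1}\sum_t\psi_P(Z_t)+o_\P(n^{-1/2})$. Our positive result gives this usual form. Our negative result excludes the broader one.

\section{A Classification of Policy Classes}

We now state the main result. Throughout, ``every $P$'' means every law allowed by Assumption~\ref{ass:data}.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:data} and \ref{ass:sep}, exactly one of the following holds.
\begin{enumerate}
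\item[I.] $\Pi$ has no infinite Littlestone tree. Some estimator is normal at every $P$, and some estimator is linear at every $P$.
\item[II.] $\Pi$ has an infinite Littlestone tree but no infinite NL tree. Some estimator is normal at every $P$, but no estimator is linear at every $P$.
\item[III.] $\Pi$ has an infinite NL tree. For every logging policy, every estimator and every positive sequence $R_n\to0$, there is a $P$ at which $\wh\theta_n-\theta^\ast$ is not $O_\P(R_n)$.
\end{enumerate}
\end{theorem}

The positive statements are Theorems~\ref{thm:normal} and \ref{thm:linear}. The negative statements are Theorems~\ref{thm:nolinear} and \ref{thm:slow}. Together with Theorem~\ref{thm:learn}, they also give the following.

\begin{corollary}
If the VPI can be estimated at every $P$ at some common rate $R_n\to0$, however slow, then it has an estimator that is normal at every $P$. There is then also a policy learner with $\E|V(\wh\pi_n)-V^\ast|=o(s_n)$ at every $P$.
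\end{corollary}

We give examples of each regime, for binary treatments.

\emph{Regime I} contains every class with $\cl$ countable, since the branches of an infinite tree give uncountably many members of $\cl$. Examples are fixed-depth trees on count covariates and all monotone rules on $\N^p$. The latter class has infinite VC dimension when $p\ge2$ \citep{bousquet}.

\emph{Regime II} contains thresholds, linear rules and fixed-depth trees on real covariates. Bisection gives an infinite Littlestone tree, and finite VC dimension excludes an infinite NL tree. This regime also contains the rules that treat when both a monotone condition on $\N^p$ and a threshold on a real score are met. That class has infinite VC dimension for $p\ge2$. Its closure is a countable union of closed VC classes, so Baire's theorem, applied to the branches, excludes an infinite NL tree.

\emph{Regime III} contains every class that shatters all finite subsets of an infinite set. Examples are all policies on an infinite covariate space, trees of unbounded depth, and monotone rules in two real covariates.

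\section{Estimators for the Value of Policy Improvement}

Our estimators rest on a structural fact. A few covariates with randomly guessed labels single out a simple subclass, and this subclass has a positive chance of containing an optimal policy.

\begin{prop}
\label{prop:structure}
Suppose $\Pi$ is separable and has no infinite NL tree. There is a rule, depending only on $\Pi$, that turns a geometric number of i.i.d.\ covariates and some coin flips into a nonempty \emph{random subclass} $H\subset\cl$ with $d_N(H)<\infty$. For every $P$, the following hold.
\begin{enumerate}
\item[(i)] Every $h\in\cl$ is $Q$-measurable and has $d(h,\Pi)=0$. Moreover $V^\ast=\max_{h\in\cl}V(h)$.
\item[(ii)] For every $h\in\cl$, we have $\P(d(h,H)=0)>0$.
\end{enumerate}
If $\Pi$ has no infinite Littlestone tree, the rule can be chosen so that $H$ is always finite.
\end{prop}

\begin{proof}[Proof Sketch]
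We repeatedly delete from $\cl$ every policy that has a neighborhood of finite dimension. With no infinite NL tree, this exhausts $\cl$ at a countable ordinal stage. To a pattern we assign the last policies agreeing with it to be deleted. As more points labelled by $h$ are added, the stage of deletion can only decrease, so it stabilizes. The corresponding subclass then matches $h$ on all further samples. The full proof is in Appendix~\ref{app:structure}.
\end{proof}

\subsection{An Asymptotically Normal Estimator}

We first remove the adaptivity. Keep round $t$ with probability $\epsilon_t/p_t(A_t\mid X_t)$. Given the past and the $t$th unit, the probability that the round is kept and has $A_t=a$ is then exactly $\epsilon_t$. Hence rounds are kept independently with probabilities $K\epsilon_t$, and the kept observations are i.i.d.\ draws from a uniformly randomized trial.

Let $m:=\lfloor KN_n/10\rfloor$. By Chernoff's bound, at least $5m$ of the first $n$ rounds are kept, except with probability $e^{-KN_n/8}$. We divide the first $5m$ of them into five folds of size $m$. We write $\wh V(h)$ for the average of $KY\1\{h(X)=A\}$ over the second fold. Whenever a procedure runs out of data, it returns an arbitrary fixed output.

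\begin{algorithm}[ht]
\caption{Learning a policy whose value is close to $V^\ast$}
\label{alg:learn}
\begin{algorithmic}[1]
\State Use the covariates of fold 1 to draw $L=\lceil\sqrt m\,\rceil$ independent random subclasses $H_1,\dots,H_L$.
\State Set $k_i:=1+d_N(H_i)$ and $\lambda_i:=C_0\sqrt{k_i+i}$, where $C_0$ is a large constant depending only on $K$.
\State Maximize $\wh V(h)-\lambda_i/\sqrt m$ over $i\le L$ and $h\in H_i$. Let $\hat\imath$ be the maximizing index and $\wh S$ the maximizing pattern on the covariates of fold 2. Set $G:=H_{\hat\imath}[\wh S]$.
\State For a point $x$, sort the set consisting of $x$ and the covariates of fold 3 by a fixed Borel order. Take the lexicographically first labelling of this set realized in $G$. Let $\wh\pi_n(x)$ be the label of $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:learn}
Suppose Assumptions~\ref{ass:data} and \ref{ass:sep} hold and $\Pi$ has no infinite NL tree. At every $P$, the output of Algorithm~\ref{alg:learn} satisfies $\E|V(\wh\pi_n)-V^\ast|=o(s_n)$.
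\end{theorem}

\begin{proof}[Proof Sketch]
The penalty is of order $s_n$, so the usual oracle inequality gives only $O(s_n)$. However, it also shows that $\hat\imath$ is bounded in probability. We may therefore cut the relevant subclasses into finitely many small cells. Suboptimal cells are eventually never chosen, and within a small optimal cell the loss is a small multiple of $s_n$. Finally, $G\subset\cl$, so no member of $G$ has value above $V^\ast$. See Appendix~\ref{app:upper}.
\end{proof}

We can now evaluate the learned policy in two ways. The first needs no further assumption. The second is the estimator of \citet{wbs} with Algorithm~\ref{alg:learn} in place of EWM. It evaluates on every round, under variance conditions like those of their Theorem 4.1.

\begin{theorem}
\label{thm:normal}
Assume the conditions of Theorem~\ref{thm:learn}.
\begin{enumerate}
\item[(a)] Let $\wh\theta_n$ be the average of $KY\1\{\wh\pi_n(X)=A\}$ over fold 4, minus the average of $KYq(A\mid X)$ over fold 5. With the usual two-sample standard error, $\wh\theta_n$ is normal at every $P$.
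\item[(b)] Let $\epsilon_t=\underline c\,t^{-\alpha}$ with $\alpha\in[0,1)$. Suppose $\sigma_t^2:=\Var(\wt Y_t(\wh\pi_{t-1},q)\mid\calF_{t-1})\ge c_\sigma t^\alpha$ for some $c_\sigma>0$. Let $\wh\sigma_t$ be predictable, bounded below by constants $\kappa_t>0$, and such that $\wh\sigma_t/\sigma_t\to1$ almost surely. Then
\[
\frac{\sum_{t\le n}\wh\sigma_t^{-1}}{\sqrt n}\left\{\frac{\sum_{t\le n}\wh\sigma_t^{-1}\wt Y_t(\wh\pi_{t-1},q)}{\sum_{t\le n}\wh\sigma_t^{-1}}-\theta^\ast\right\}\Rightarrow\mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

\begin{rmk}
The proofs also work when $H_1,H_2,\dots$ is a fixed list of countable classes of finite dimension, at every $P$ for which one of them has the same optimal value as their union. For example, trees of unbounded depth lie in Regime III. Normal inference for them is still possible at every law whose optimum is reached at some finite, unknown depth.
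\end{rmk}

\subsection{An Asymptotically Linear Estimator}

Suppose now that $\Pi$ has no infinite Littlestone tree, so that random subclasses are finite. Let $b_n$ be the first $b$ with $N_b\ge N_n^{3/4}$. Form folds as above from the first $b_n$ rounds, and proceed as follows.
\begin{enumerate}
\item Draw $L=\lceil\sqrt m\,\rceil$ random subclasses from fold 1, and a uniformly random member $h_i$ of each.
\item Group together those $h_i$ that agree on all covariates of fold 2. The \emph{frequency} of a group is its size divided by $L$.
\item A group \emph{passes} if its common value of $\wh V$ is at least $\max_i\wh V(h_i)-m^{-1/4}$. Let $f^\ast$ be the largest frequency of a passing group.
\item Let $\wh\pi$ be the mixture of one representative from each passing group, where a group of frequency $f$ has weight proportional to $(f-f^\ast/2)_+$.
\end{enumerate}
For a policy $\pi$, define $\wh\theta_n(\pi):=\sum_{t=b_n+1}^n\epsilon_t\wt Y_t(\pi,q)/(N_n-N_{b_n})$.

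\begin{theorem}
\label{thm:linear}
Suppose Assumptions~\ref{ass:data} and \ref{ass:sep} hold and $\Pi$ has no infinite Littlestone tree. For every $P$ there is a nonrandom finite mixture $\pi_P$ of optimal policies in $\cl$ such that, for every logging policy,
\[
\wh\theta_n(\wh\pi)=\wh\theta_n(\pi_P)+o_\P(s_n).
\]
In particular, $\wh\theta_n(\wh\pi)$ is linear at every $P$. In a randomized trial its influence function is $\wt Y(\pi_P,q)-\theta^\ast$.
\end{theorem}

\section{Limits of Inference}

For a covariate law $Q$ and a function $\mu:\calA\times\calX\to[1/4,3/4]$, let $P_\mu$ be the law with Bernoulli outcomes of mean $\mu(a,X)$. We call $P_\mu$ \emph{simple} if $\mu$ takes finitely many values. At a simple law every treatment effect is zero or bounded away from zero, so every margin condition that permits exact ties is satisfied.

\begin{theorem}
\label{thm:nolinear}
Let $Q$ be a law under which the $d$-closure of $\Pi$ is uncountable, modulo null sets. Such a $Q$ exists if $\Pi$ has an infinite Littlestone tree. Suppose $\wh\theta_n$ is linear at every simple law with covariate law $Q$. Then there are a law $P_\mu$, with an almost surely unique best treatment, and sample sizes $n_j\to\infty$ such that, under the reference design,
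\[
\liminf_{j\to\infty}\P_\mu\big(\wh\theta_{n_j}-\theta^\ast\le-j\,s_{n_j}\big)\ge\frac12.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
At a tie, a linear estimator responds to opposite perturbations with opposite shifts, while $\theta^\ast$ has a convex kink. One of the two perturbations therefore causes a large bias at some sample size. We keep that perturbation, create a new tie on a set too small to be noticed at that sample size, and repeat. See Appendix~\ref{app:lower}.
\end{proof}

The theorem applies to depth-two trees with uniform covariates. Any smoothing estimator for this class that has a linear expansion under margin conditions thus loses the rate $s_n$ at some fixed law. The theorem also rules out a learner that has $|V(\wh\pi)-V^\ast|=o_\P(s_n)$ at every $P$ after a vanishing burn-in, because evaluating it would give a linear estimator.

\begin{rmk}
The condition on $Q$ is exact. Suppose $Q$ is known and the $d$-closure can be listed as $h_1,h_2,\dots$. By Hoeffding's inequality, the maximizer of $\wh V(h_i)-i\,m^{-1/4}$ is the first optimal policy with probability tending to one. Evaluating it after a burn-in gives a linear estimator.
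\end{rmk}

Our last result shows that the obstacle in Regime III has nothing to do with ties.

\begin{theorem}
\label{thm:slow}
Suppose $\Pi$ has an infinite NL tree. Fix any logging policy, any estimator and any positive $R_n\to0$. There are a law $P$ and sample sizes $n_j\to\infty$ such that $\P(|\wh\theta_{n_j}-\theta^\ast|>jR_{n_j})\to1$. Under $P$, the best treatment exceeds all others in conditional mean by at least $1/8$, almost surely.
\end{theorem}

\section{Conclusion}

Two combinatorial properties of a policy class decide what can be said about its VPI without assumptions on treatment effects. Normal inference extends beyond VC classes, and where it ends, every rate of estimation ends too. For the usual classes on continuous covariates, validity at every distribution requires giving up a linear expansion.

Like the guarantees of \citet{wbs}, ours hold at each fixed distribution and are not uniform. Our general construction is also transfinite, and we make no claim about computation. Efficient versions for particular classes, such as monotone rules on count covariates, would be of interest.

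\appendix

\section{Proof of Proposition~\ref{prop:structure}}
\label{app:structure}

We replace $\Pi$ by the countable subclass from Assumption~\ref{ass:sep}. This changes neither $\cl$ nor the trees, and part (i) will show that it does not change $V^\ast$. We use three published results.

\begin{itemize}
\item A class of finite Natarajan dimension realizes only polynomially many labellings of $k$ points \citep{hl}. Hence a finite union of such classes has finite Natarajan dimension.
\item Let $\mathcal C$ be a countable family of Borel sets in a Polish space. Suppose it contains no sequence $(C_i)$ such that, for every $I\subset\N$, some point lies in $C_i$ exactly when $i\in I$. Then $\mathcal C$ has finite $L^1(Q)$ bracketing numbers at every scale, for every $Q$ \citep{vh}.
\item A well-founded analytic relation on a standard Borel space has countable rank. This is the Kunen--Martin theorem \citep[Theorem 31.1]{kechris}.
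\end{itemize}

\paragraph{Proof of (i)}
Fix $a\in\calA$. We first show that the sets $\{\pi=a\}$, $\pi\in\Pi$, contain no sequence $(C_i)$ as above. Suppose they do. Choose $x_j$ to lie in $C_i$ exactly when the $j$th binary digit of $i$ is one. The continuous map $\phi(h):=(\1\{h(x_j)=a\})_{j\ge1}$ then has dense image, so by compactness it maps $\cl$ onto $\{0,1\}^\N$.

By Zorn's lemma and compactness, there is a minimal closed $F\subset\cl$ that $\phi$ maps onto $\{0,1\}^\N$. Suppose $F[S]\ne\emptyset$. Then $F\setminus F[S]$ is a proper closed subset of $F$, so its image misses a cylinder. That cylinder lies in $\phi(F[S])$. Thus $F[S]$ realizes at least $2^{k-k_0}$ labellings of $x_1,\dots,x_k$, for some $k_0$ and all $k$, and so $d_N(F[S])=\infty$. We can therefore extend every such $S$ by a split of any size, all of whose patterns $S'$ have $F[S\cup S']\ne\emptyset$. Iterating gives an infinite NL tree, a contradiction.

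The bracketing numbers are therefore finite. Intersecting brackets over $a$, we can for each $\eta>0$ cover $\Pi$ by finitely many subclasses, the members of each agreeing outside a Borel set of measure at most $\eta$. Any $h\in\cl$ lies in the closure of one subclass, so it agrees with a member of $\Pi$ outside the corresponding set. Hence $h$ is $Q$-measurable, $d(h,\Pi)=0$ and $V(h)\le V^\ast$.

The class is also totally bounded under $d$, so a sequence with $V(\pi_j)\to V^\ast$ has an almost surely convergent subsequence. Any cluster point in $\cl$ of this subsequence equals its limit almost surely, and so has value $V^\ast$.

\paragraph{Constructing the Subclasses}
We treat the two cases together. In the NL case, call a class \emph{small} if it has finite Natarajan dimension. In the Littlestone case, call it small if it is finite. In both cases, subsets and finite unions of small classes are small.

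Define closed sets $F_\gamma$, indexed by ordinals, as follows. Let $F_0:=\cl$. Obtain $F_{\gamma+1}$ by deleting from $F_\gamma$ every set $F_\gamma[S]$ that is small. At limit ordinals, take intersections. Let $\calS_\gamma:=\{S:F_\gamma[S]\ne\emptyset\}$. The sets $F_\gamma[S]$ are compact and relatively open in $F_\gamma$, so
\begin{equation}
\label{eq:derive}
S\in\calS_{\gamma+1}\iff F_\gamma[S]\text{ is not small},\qquad \calS_\gamma=\bigcap_{\beta<\gamma}\calS_\beta\ \text{ for limit }\gamma.
\end{equation}

\begin{lemma}
\label{lem:rank}
The set $\calS_\gamma$ is analytic for each countable $\gamma$, and $F_\gamma=\emptyset$ for some countable $\gamma$.
\end{lemma}

\begin{proof}
The set $\calS_0$ of feasible patterns is Borel. In the NL case, $S\in\calS_{\gamma+1}$ means that for every $k$ there is a split of size $k$ whose patterns $S'$ all satisfy $S\cup S'\in\calS_\gamma$. In the Littlestone case, it means that for every $k$ some finite tuple has at least $k$ labellings $S'$ with $S\cup S'\in\calS_\gamma$. Analytic sets are closed under projections and under countable unions and intersections, so the first claim follows by induction.

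Now consider trees of finite depth, of the relevant kind, all of whose paths are feasible. Write $T'\prec T$ if $T'$ extends $T$ by one level. This relation is Borel, and it is well-founded because there is no infinite tree. Its rank is therefore countable.

We claim that a tree whose paths all lie in $\calS_\gamma$ has rank at least $\gamma$. This is clear for $\gamma=0$ and passes to limit ordinals. If all paths lie in $\calS_{\gamma+1}$, then \eqref{eq:derive} lets us attach a split of the required size to each leaf so that all new paths lie in $\calS_\gamma$. The extended tree has rank at least $\gamma$, which proves the claim. Applied to the empty tree, the claim shows that $F_\gamma=\emptyset$ once $\gamma$ exceeds the rank of that tree.
\end{proof}

By Lemma~\ref{lem:rank} and \eqref{eq:derive}, each feasible $S$ has a largest ordinal $\gamma(S)$ with $S\in\calS_{\gamma(S)}$. Moreover,
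\[
H_S:=F_{\gamma(S)}[S]
\]
is nonempty and small. To draw a random subclass, take $J$ with $\P(J=j)=2^{-j}$ for $j\ge1$. Give $J$ i.i.d.\ covariates independent uniform labels, forming a pattern $S$. Output $H_S$ if $S$ is feasible, and $H_\emptyset$ otherwise.

\paragraph{Measurability}
We have $H_S[S']\ne\emptyset$ if and only if $S\cup S'\in\calS_{\gamma(S)}$. By Lemma~\ref{lem:rank}, this relation is universally measurable in $(S,S')$, as are $d_N(H_S)$ and $|H_S|$. Algorithm~\ref{alg:learn} uses nothing else, so $\wh\pi_n(x)$ is jointly measurable in the data and $x$.

Empirical and Rademacher suprema over the classes $H_S[S']$, or over pairs from them, depend only on finite labellings and are measurable too. The uniform law of large numbers therefore holds for these classes \citep[Sections 2.3 and 2.4]{vw}. Consequently, extrema of $V$ or $d^2$ over them are limits of expected empirical extrema, and are measurable in the patterns. This covers all suprema used below.

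When $|H_S|=k<\infty$, the Jankov--von Neumann theorem \citep[Theorem 18.1]{kechris} measurably selects a tuple on which $H_S$ realizes $k$ labellings. These labellings give a measurable enumeration of $H_S$.

\paragraph{Proof of (ii)}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ from $Q$, and let $S_j$ consist of $\xi_1,\dots,\xi_j$ labelled by $h$. The ordinals $\gamma(S_j)$ are nonincreasing, so they are eventually constant. Hence there is a fixed $j$ for which the event
\[
E:=\{\gamma(S_i)=\gamma(S_j)\text{ for all }i\ge j\}
\]
has positive probability. On $E$ we have $H_{S_i}\subset H_{S_j}$, so for every $i$ some member of $H_{S_j}$ agrees with $h$ on $\xi_{j+1},\dots,\xi_i$.

Given $\xi_1,\dots,\xi_j$, the uniform law of large numbers shows that the least empirical disagreement between $h$ and $H_{S_j}$ converges almost surely to $d(h,H_{S_j})^2$. So $d(h,H_{S_j})=0$ almost surely on $E$. The rule picks $J=j$ and the labels of $h$ with conditional probability $(2K)^{-j}$. Thus $\P(d(h,H)=0)\ge(2K)^{-j}\P(E)>0$. \qed

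\section{Proofs for the Estimators}
\label{app:upper}

The $L$ random subclasses need more than $m$ covariates with probability at most $Ce^{-cm}$. This event, and the event that too few rounds are kept, are negligible for all claims below. We may therefore regard $H_1,H_2,\dots$ as an infinite i.i.d.\ list that is independent of folds 2 to 5.

We use three standard facts about a class $H$ with $k:=1+d_N(H)<\infty$. Here $C,c>0$ depend only on $K$, and $\wh d$ is the empirical version of $d$ on $m$ i.i.d.\ covariates.

\begin{enumerate}
\item[(F1)] For $x\ge0$, $\P\big(\sqrt m\sup_{H}|\wh V-V|>C\sqrt k+x\big)\le e^{-cx^2}$.
\item[(F2)] With probability at least $1-e^{-x}$, all pairs in $H$ satisfy $d^2\le2\wh d^{\,2}+C(k\log(2m)+x)/m$, as well as the same inequality with $d$ and $\wh d$ exchanged.
\item[(F3)] For every $\eta>0$, there is a finite partition of $H$ into cells such that
\[
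\limsup_{m\to\infty}\ \E\Big[\max_{\text{cells}}\ \sup_{h,h'\in\text{cell}}\sqrt m\,\big|(\wh V-V)(h)-(\wh V-V)(h')\big|\Big]\le\eta.
\]
\end{enumerate}
The graphs and the disagreement sets of $H$ form VC classes of dimension at most $Ck$. Fact (F1) is then the entropy bound \citep[Theorem 2.14.1]{vw} combined with McDiarmid's inequality. Fact (F2) is the relative deviation bound for VC classes \citep{vapnik}. For (F3), fix $r\in(0,1)$. By (F2) there is a finite set on which agreement forces $d\le r$, and we partition $H$ by the labels on this set. By (F2) again, $\wh d\le2r$ within all cells with probability tending to one. Symmetrization and Dudley's inequality then bound the limit superior by $Cr\sqrt{k\log(e/r)}$.

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Since $m\asymp s_n^{-2}$, it suffices to prove the rate $o(m^{-1/2})$.

\paragraph{An Oracle Inequality}
By Proposition~\ref{prop:structure}, there is a constant $k$ such that the event $\{\sup_{H_1}V=V^\ast,\ k_1\le k\}$ has positive probability. Let $i^\ast$ be the first index for which the corresponding event holds. It is geometric, so $\P(i^\ast>L)=o(1/m)$ and $\E\lambda_{i^\ast}^2<\infty$. From now on, all expectations are restricted to the event $i^\ast\le L$.

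Let $D_i:=\sqrt m\sup_{H_i}|\wh V-V|$ and $\Gamma:=\sup_i(D_i-\lambda_i/2)_+$. If $C_0$ is large enough, (F1) gives $\P(\Gamma>x)\le\sum_ie^{-i-cx^2}\le e^{-cx^2}$, conditionally on the list. For every $h\in G$,
\[
\sqrt m\,V(h)\ge\sqrt m\,\wh V(h)-D_{\hat\imath}\ge\sqrt m\max_{H_{i^\ast}}\wh V-\lambda_{i^\ast}+\lambda_{\hat\imath}-D_{\hat\imath}\ge\sqrt m\,V^\ast-D_{i^\ast}-\lambda_{i^\ast}+\lambda_{\hat\imath}-D_{\hat\imath}.
\]
Put $R:=\sqrt m\sup_{h\in G}\{V^\ast-V(h)\}$. Proposition~\ref{prop:structure}(i) gives $R\ge0$, and the last display gives
\begin{equation}
\label{eq:oracle}
R+\tfrac12\lambda_{\hat\imath}\le\tfrac32\lambda_{i^\ast}+2\Gamma.
\end{equation}
Hence $\E R^2$ and $\E[k_{\hat\imath}+\hat\imath\,]$ are bounded uniformly in $m$.

\paragraph{Showing That $R$ Vanishes}
Condition on the list, and fix an integer $I$ and $\eta>0$. Partition each of $H_1,\dots,H_I$ as in (F3), with $\eta/I$ in place of $\eta$. There are finitely many cells, so those with $\sup V<V^\ast$ all have $\sup V\le V^\ast-\Delta$ for some $\Delta>0$.

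Suppose $\hat\imath\le I$. If $G$ meets such a cell of $H_{\hat\imath}$, then $R\ge\sqrt m\Delta$, and by \eqref{eq:oracle} this has vanishing probability. Otherwise, each $h\in G$ maximizes $\wh V$ over a cell on which $\sup V=V^\ast$. Then $R$ is at most the largest oscillation of $\sqrt m(\wh V-V)$ over a cell. By Markov's inequality,
\[
\limsup_{m\to\infty}\P(R>x)\le\limsup_{m\to\infty}\P(\hat\imath>I)+\eta/x.
\]
By \eqref{eq:oracle}, the first term on the right vanishes as $I\to\infty$. Since $\eta$ is arbitrary, $R\to0$ in probability given the list, and hence unconditionally. As $\E R^2$ is bounded, $\E R\to0$.

\paragraph{Passing to $\wh\pi_n$}
All members of $G$ agree on fold 2. Apply (F2) to each $H_i$ with $x+i$ in place of $x$, take a union bound, and integrate the tail. This yields
\[
\E[\operatorname{diam}(G)^2]\le\frac Cm\,\E\big[k_{\hat\imath}\log(2m)+\hat\imath+1\big]=O\Big(\frac{\log m}m\Big).
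\]
Now condition on folds 1 and 2, fix $h\in G$, and draw a fresh covariate $X$. The labelling in the last step of Algorithm~\ref{alg:learn} is a symmetric function of $m+1$ i.i.d.\ points, and some member of $G$ realizes it. By exchangeability, $\P(\wh\pi_n(X)\ne h(X))$ is the expected fraction of these points on which that member differs from $h$. By (F2), this is at most $2\operatorname{diam}(G)^2+Ck_{\hat\imath}\log(2m)/m$.

Since $0\le V^\ast-V(h)\le R/\sqrt m$, we conclude that
\[
\E|V(\wh\pi_n)-V^\ast|\le\frac{\E R}{\sqrt m}+O\Big(\frac{\log m}m\Big)=o(m^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
(a) Condition on $\wh\pi_n$. The two folds give independent i.i.d.\ samples with values in $[0,K]$ and with means $V(\wh\pi_n)$ and $V(q)$. The first has variance at least $K\underline\sigma^2$. The Berry--Esseen theorem and the consistency of sample variances hold uniformly over such laws. So the studentized statistic centered at $V(\wh\pi_n)-V(q)$ is asymptotically standard normal, and $\wh s_n$ is of exact order $s_n$. By Theorem~\ref{thm:learn}, centering at $\theta^\ast$ instead changes the statistic by $o_\P(1)$.

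(b) Include the learner's randomness in the filtration. The statistic equals
\[
\sum_{t\le n}\frac{\wt Y_t(\wh\pi_{t-1},q)-V(\wh\pi_{t-1})+V(q)}{\wh\sigma_t\sqrt n}+\sum_{t\le n}\frac{V(\wh\pi_{t-1})-V^\ast}{\wh\sigma_t\sqrt n}.
\]
Let $M:=\sup_t\sigma_t/\wh\sigma_t$, which is almost surely finite. The first sum is a martingale whose predictable variance $n^{-1}\sum_t\sigma_t^2/\wh\sigma_t^2$ tends to one. Its increments have the predictable bounds $Ct^\alpha/(\wh\sigma_t\sqrt n)\le C'Mn^{(\alpha-1)/2}\to0$, so the conditional Lindeberg condition holds. It therefore converges to $\mathcal N(0,1)$ \citep[Corollary 3.1]{hh}.

In absolute value, the second sum is at most $M/\sqrt{c_\sigma}$ times $n^{-1/2}\sum_tt^{-\alpha/2}|V(\wh\pi_{t-1})-V^\ast|$. By Theorem~\ref{thm:learn}, the latter has expectation $n^{-1/2}\sum_{t\le n}o(t^{-1/2})=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
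Identify policies that agree almost surely, and let $\nu$ be the common law of the $h_i$. Since random subclasses are finite, Proposition~\ref{prop:structure}(ii) shows that every member of $\cl$ is an atom of $\nu$. So $\nu$ is discrete. Let $\nu^\ast>0$ be the largest mass of an optimal policy. Define $\pi_P$ as the mixture of the optimal policies $g$ with weights proportional to $(\nu(g)-\nu^\ast/2)_+$.

Fix $0<\eta\le\nu^\ast/16$ and a finite set $\calG$ of atoms with $\nu(\calG^c)<\eta$. With probability tending to one, all of the following hold.
\begin{itemize}
\item Each member of $\calG$ appears among the $h_i$, with frequency within $\eta$ of its mass. At most $2\eta L$ of the $h_i$ lie outside $\calG$.
\item Policies that are equal almost surely share a group, and distinct members of $\calG$ do not.
\item Any two policies in a group satisfy $d^2\le2\log(m)/m$. A union bound shows that this fails with probability at most $L^2m^{-2}$.
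\item We have $\max_i|\wh V(h_i)-V(h_i)|\le m^{-1/4}/2$, by Hoeffding's inequality.
\end{itemize}
On this event and for large $m$, the group of $g\in\calG$ has frequency in $[\nu(g)-\eta,\nu(g)+3\eta]$, and it passes if and only if $g$ is optimal. Every other group has frequency at most $2\eta$. Hence $f^\ast\in[\nu^\ast-\eta,\nu^\ast+3\eta]$.

It follows that only groups of optimal policies $g$ with $\nu(g)\ge\nu^\ast/4$ can receive weight. Their unnormalized weights are within $5\eta$ of $(\nu(g)-\nu^\ast/2)_+$. Since $\eta$ is arbitrary and $m\asymp N_n^{3/4}$,
\[
|V(\wh\pi)-V^\ast|=O_\P\Big(\frac{\log m}{m}\Big)=o_\P(s_n),\qquad \delta_n^2:=\int\sum_a\{\wh\pi(a\mid x)-\pi_P(a\mid x)\}^2\,Q(dx)=o_\P(1).
\]
Given the burn-in, $\wh\theta_n(\wh\pi)-\wh\theta_n(\pi_P)$ equals $V(\wh\pi)-V^\ast$ plus a martingale. Since $p_t\ge\epsilon_t$, this martingale has variance at most
\[
\frac{\sum_{t=b_n+1}^n\epsilon_t^2\,\delta_n^2/\epsilon_t}{(N_n-N_{b_n})^2}=\frac{\delta_n^2}{N_n-N_{b_n}}=o_\P(s_n^2).
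\]
This proves the expansion. The same computation shows that $\wh\theta_n(\pi_P)$ has mean $\theta^\ast$ and variance $O(s_n^2)$, which gives \eqref{eq:linear}.
\end{proof}

\section{Proofs of the Lower Bounds}
\label{app:lower}

Both proofs build a law in stages and use the same observation. If two laws of a unit are within $\eta$ in total variation, their VPIs differ by at most $2\eta$. By coupling the units, the laws of the first $n$ rounds are then within $n\eta$ in total variation.

\begin{proof}[Proof of Theorem~\ref{thm:nolinear}]
Suppose first that $\Pi$ has an infinite Littlestone tree. Let $Q$ be supported on the countably many points of the tree, with positive mass on each. By a diagonal argument, every branch is realized by a $d$-limit of policies. Different branches give different limits, so the closure is uncountable.

Now let $Q$ be any law with uncountable closure. The closure is a separable metric space, so it contains a nonempty set $\calK$ with no isolated points. We construct simple laws $\mu_j$ and policies $h_j\in\calK$ such that $h_j(x)$ is the unique maximizer of $\mu_j(\cdot,x)$ for every $x$. To start, take $n_0=1$ and any $h_0\in\calK$. Let $\mu_0(a,x)$ be $1/2$ if $a=h_0(x)$ and $1/4$ otherwise.

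\paragraph{Creating a Tie}
At stage $j$, write $h=h_{j-1}$. Choose $h'\in\calK$ such that $D_j:=\{h\ne h'\}$ satisfies $0<Q(D_j)\le2^{-j}/n_{j-1}$. Let $\mu^\circ$ equal $\mu_{j-1}$ off $D_j$. On $D_j$, let $\mu^\circ(a,x)$ be $1/2$ for $a\in\{h(x),h'(x)\}$ and $1/4$ otherwise. This law is simple, so \eqref{eq:linear} holds there. Write $\Psi_n$ for the sum in \eqref{eq:linear} and $B$ for its variance bound.

\paragraph{Breaking the Tie}
For $\lambda>0$ and $n$ so large that $\lambda s_n\le1/8$, set
\[
\mu^\pm:=\mu^\circ\pm\lambda s_ng,\qquad g(a,x):=\big(\1\{a=h(x)\}-\1\{a=h'(x)\}\big)\1\{a\ne a_0\}.
\]
On $D_j$, at least one of $h(x)$ and $h'(x)$ differs from $a_0$. So $h$ is the unique pointwise maximizer under $\mu^+$, and $h'$ is the unique one under $\mu^-$. Both lie in the closure of $\Pi$, so they attain $V^\ast$. Let $\Delta^\pm:=\{\theta^\ast(\mu^\pm)-\theta^\ast(\mu^\circ)\}/s_n$. The two changes in $V(q)$ cancel, and hence
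\begin{equation}
\label{eq:kink}
\Delta^++\Delta^-=\lambda\,Q(D_j\cap\{h\ne a_0\})+\lambda\,Q(D_j\cap\{h'\ne a_0\})\ge\lambda Q(D_j).
\end{equation}

Under the reference design the rounds are independent. The likelihood ratio of round $t$ under $\mu^\pm$, relative to $\mu^\circ$, is $1\pm2\lambda s_ng(A_t,X_t)(2Y_t-1)$. The likelihood ratio of the first $b$ rounds thus has second moment at most $\exp(4K\lambda^2N_b/N_n)$. Taking $b=n$ and applying Cauchy--Schwarz, the remainder in \eqref{eq:linear} is still $o_\P(1)$ under $\mu^\pm$. Taking $b=b_n$, the law of the burn-in changes by $o(1)$ in total variation.

Condition on the burn-in and the auxiliary randomness. By the form of the likelihood ratio, $\Psi_n$ has means $\pm\beta_n$ under $\mu^\pm$, for one random variable $\beta_n$. Its variances are at most $2B$. Moreover, under $\mu^\pm$,
\[
\frac{\wh\theta_n-\theta^\ast(\mu^\pm)}{s_n}=\Psi_n-\Delta^\pm+o_\P(1).
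\]
By \eqref{eq:kink}, at least one of $\beta_n-\Delta^+$ and $-\beta_n-\Delta^-$ is at most $-\lambda Q(D_j)/2$. So for one of the two signs, this inequality has probability at least $1/2$ under $\mu^\circ$, and at least $1/2-o(1)$ under the perturbed law.

Now take $\lambda$ large and then $n=n_j>n_{j-1}$ large. Let $\mu_j$ be the law with that sign, and let $h_j\in\{h,h'\}$ be its maximizer. Chebyshev's inequality gives
\[
\P_{\mu_j}\big(\wh\theta_{n_j}-\theta^\ast(\mu_j)\le-(j+1)s_{n_j}\big)\ge\tfrac12-\tfrac1j.
\]

\paragraph{Passing to the Limit}
Stage $j$ changes the means only on $D_j$. By Borel--Cantelli, $\mu_j(\cdot,x)$ is eventually constant for almost every $x$. The limit $\mu$ therefore has an almost surely unique best treatment. It differs from $\mu_j$ on a set of measure at most $\sum_{i>j}Q(D_i)\le2^{-j}/n_j$. Replacing $\mu_j$ by $\mu$ thus moves $\theta^\ast$ by at most $1/n_j\le s_{n_j}$, and moves probabilities at time $n_j$ by at most $2^{-j}$. This proves the claim.
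\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
We construct finitely supported laws $P_j$ and a path down the NL tree. At each stage, the best treatment at every support point agrees with the path so far. The path is feasible, so $V^\ast$ is always the mean of the pointwise best outcome.

Let $w_1:=1$, and for $j\ge2$ let $w_j:=2^{-j}\min_{i<j}\min\{R_{n_i},1/n_i\}$. At stage $j$ we choose $n>n_{j-1}$ and a large $M$, as specified below. Extend the path arbitrarily to a node whose split $(x_i,a_i^+,a_i^-)_{i\le M}$ has size $M$. None of these points is in the support of $P_{j-1}$.

Draw independent uniform signs $\zeta_1,\dots,\zeta_M$, and draw $\gamma$ uniformly from $[1/8,1/4]$. Under $P'$, let $X$ be uniform on the points $x_i$. Let the outcomes at $x_i$ be Bernoulli, with mean $1/2\pm\zeta_i\gamma$ for treatment $a_i^\pm$ and mean $1/2$ for all other treatments. Set $P_j:=(1-w_j)P_{j-1}+w_jP'$. Then
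\[
\theta^\ast(P_j)=c_j+w_j\gamma(1-U),\qquad U:=\frac1M\sum_{i\le M}\zeta_i\{q(a_i^+\mid x_i)-q(a_i^-\mid x_i)\},
\]
where $c_j$ does not depend on $(\zeta,\gamma)$. By Chebyshev's inequality, $\P(|U|>M^{-1/4})\le M^{-1/2}$.

Average over the signs. The first outcome observed at each $x_i$ is then a fair coin, whatever the treatment, the past and $\gamma$ may be. Some $x_i$ appears twice in $n$ rounds with probability at most $n^2/M$. Outside this event, the data can therefore be coupled with data that are independent of $\gamma$. Since $\gamma$ has density $8$,
\[
\P\big(|\wh\theta_n-\theta^\ast(P_j)|\le(j+1)R_n\big)\le\frac{n^2}M+M^{-1/2}+16\Big\{\frac{(j+1)R_n}{w_j}+M^{-1/4}\Big\}.
\]
Choose first $n=n_j$ and then $M$ so that the right side is at most $1/j$. Fix a value of $(\zeta,\gamma)$ for which the same bound holds. Move to the child whose pattern consists of the best treatments at the points $x_i$.

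The laws $P_j$ converge in total variation to a law $P$, whose distance from $P_j$ is at most $\sum_{i>j}w_i\le2^{-j}\min\{R_{n_j},1/n_j\}$. Under $P$ we therefore have
\[
\P\big(|\wh\theta_{n_j}-\theta^\ast|>jR_{n_j}\big)\ge1-\frac1j-2^{-j}.
\]
At every support point of $P$, all means lie in $[1/4,3/4]$ and the best one exceeds the others by at least $1/8$.
\end{proof}

\end{document}
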